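\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb,enumerate}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\uu}{\mathbf u}
\newcommand{\ee}{\mathbf e}
\newcommand{\vp}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[The undecided set of segregation learning]{The undecided set of segregation learning determines a planar network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Segregation learning gives a vertex the class whose density is positive there, and makes no decision where all densities vanish. We ask for which strengths of the labels this happens. We consider a $3$-connected plane graph whose outer face consists of three labeled vertices. For generic edge weights, the triangle of strengths is tiled by pseudo-triangles, one for each unlabeled vertex and one for each bounded face. Apart from finitely many lines, a vertex is undecided exactly on its own tile. We then prove that the union of these vertex tiles determines the graph and, up to a common factor, all the weights used by the algorithm. Consequently the energy, as a function of three boundary values, determines a generic network of any size. An example shows that genericity cannot be dropped.
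\end{abstract}

\maketitle

\section{Introduction}

Graph based semi-supervised learning extends labels from a small set $\Gamma$ of vertices to the rest of a weighted graph. \emph{Laplace learning} \cite{ZGL} takes the harmonic extension of the indicator of each class and selects the largest one. Bozorgnia, Fotouhi, Arakelyan and Elmoataz \cite{BFAE} proposed to treat the classes as competing species which cannot share a vertex. Their \emph{segregation learning} solves
\begin{equation}\label{system}
u_i(x)=\max\Big(\overline u_i(x)-\sum_{j\ne i}\overline u_j(x),\,0\Big),\qquad x\notin\Gamma,
\end{equation}
where the bar is the weighted average over the neighbors. A vertex receives the label $i$ if $u_i$ is positive there. The solution is a discrete harmonic map into a tree with one branch point; see \cite{HRS} for such maps.

This rule presupposes that some component is positive. That is proved in \cite{BFAE} for a different model, but it can fail for \eqref{system}, because averages in a tree tend to stick to the branch point \cite{Hotz}. Suppose that we give class $i$ the boundary value $t_i$ instead of $1$. In Laplace learning this is the usual reweighting of the classes. For which strengths $t$ is some vertex left undecided, and what does this set of strengths know about the unlabeled data?

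For linear methods, boundary measurements know very little. With $b$ boundary vertices, the minimal Dirichlet energy is described by $\binom b2$ numbers, and it is unchanged by star--triangle moves. The inverse problem for planar networks was solved by Curtis, Ingerman and Morrow \cite{CIM} and by Colin de Verdi\`ere, Gitler and Vertigan \cite{CGV}; see \cite{George} for explicit formulas. The weights of a known graph can be recovered only for the so-called critical graphs, which have at most $\binom b2$ edges. Johnson \cite{Johnson} showed that the same graphs are recoverable when the conductors are nonlinear. In all these results, three boundary vertices allow at most three edges.

In this paper we show that for \eqref{system} three boundary vertices suffice for planar graphs of any size, and that the graph need not be known. We work with $3$-connected plane graphs whose outer face is the labeled triangle, and prove the following.
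\begin{itemize}
\item For all edge weights and almost all $t$, at most one vertex is undecided (Theorem \ref{thm:cells}).
\item For generic weights, the regions of strengths in which the individual vertices are undecided form the black faces of a straight-line checkerboard drawing of the medial graph. Every face of this drawing has exactly three convex angles (Theorem \ref{thm:drawing}).
\item For generic weights, the black set determines the graph, and its weights up to scale, among all networks of this class. The energy determines the scale too (Theorem \ref{thm:main}).
\end{itemize}
Thus one bit for each $t$, namely whether the algorithm labeled every vertex, reveals the whole network.

The closest earlier work on the direct problem is that of Noris and Terracini \cite{NT}. In a planar domain they describe three segregated densities by an odd solution on a double cover branched at the triple point, and they show that this point is unique. We borrow the double cover from them. Covers of a lattice branched at a vertex or a face appear in \cite{KW}. Our drawing can be seen as a three-terminal relative of the tiling of Brooks, Smith, Stone and Tutte \cite{BSST}. Drawings by pseudo-triangles exist for every planar Laman graph \cite{Haas}. What is new here, to our knowledge, is that \eqref{system} produces one and that it encodes the weights.

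We also use three classical devices. These are the counting of sign changes with Euler's formula, as in \cite{GGT}, the $K_{3,3}$ argument from the proof of Tutte's theorem \cite{Tutte}, and the maximum principle for piecewise affine functions on pointed drawings \cite{CDR,Streinu}.

\section{Notation and formulation of the problem}

A \emph{network} is a finite simple $3$-connected plane graph $\cX=(V,\cE)$ with weights $w_{xy}>0$, whose outer face is a triangle with vertex set $\Gamma=\{z_1,z_2,z_3\}$. The vertices outside $\Gamma$ are \emph{unlabeled}. The three outer edges do not enter \eqref{system}, so they may be added if they are missing. On any weighted graph we write
\[
\cL u(x)=\sum_y w_{xy}(u(x)-u(y)),\qquad
\|\nabla u\|^2=(\cL u,u)=\sum_{\text{edges }xy}w_{xy}(u(x)-u(y))^2 .
\]
Let $\ee_1,\ee_2,\ee_3$ be the standard basis of $\bR^3$ and let $|\cdot|$ be the $\ell^1$ norm. We put $\hat u_i=u_i-\sum_{j\neq i}u_j$ and
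\[
\Pi=\{t\in\bR^3:t_1+t_2+t_3=1\},\qquad T=\{t\in\Pi:t_1,t_2,t_3\ge0\}.
\]
For nonnegative $\uu=(u_1,u_2,u_3)$ we have $\hat u_i+\hat u_j\le0$ when $i\ne j$. Hence \eqref{system} holds at $x$ if and only if at most one $u_i(x)$ is positive and
\begin{equation}\label{ineq}
\cL\hat u_i(x)\ge0\ \text{ for all } i,\quad\text{with equality if }u_i(x)>0.
\end{equation}
The next statement is essentially contained in \cite{BFAE}. We include a proof since our boundary values are more general.

\begin{proposition}\label{prop:wellposed}
For $t\in T$, system \eqref{system} has a unique solution $\uu^t$ with $\uu^t(z_i)=t_i\ee_i$. It depends continuously on $t$.
\end{proposition}

\begin{proof}
The right side of \eqref{system} preserves the bounds $0\le u_i\le1$, so Brouwer's theorem gives a solution. Let $\uu,\uu'$ be solutions for $t,t'$, and put $\delta=|\uu-\uu'|$. Suppose that $x\notin\Gamma$ and $\delta(x)>0$. After exchanging the solutions we may assume $u_i(x)>u_i'(x)$ for some $i$. Then $\hat u_i-\hat u_i'\le\delta$ with equality at $x$, so $\cL\delta(x)\le\cL(\hat u_i-\hat u_i')(x)\le0$. The maximum principle gives $\delta\le\max_i|t_i-t_i'|$.
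\end{proof}

An unlabeled vertex $y$ is \emph{undecided} for $t$ if $\uu^t(y)=0$. The \emph{undecided set} $\cU$ of the network is the closure of the interior of
\[
\{t\in T:\text{ some vertex is undecided for }t\}.
\]
We shall see that this operation only discards parts of finitely many lines. The \emph{response} of the network is the energy
\[
E(t)=\sum_{xy\in\cE}w_{xy}|\uu^t(x)-\uu^t(y)|^2,\qquad t\in T.
\]
Our problem is to describe $\cU$ and to recover the network from $\cU$ or from $E$. Two nondegeneracy statements needed for this are proved in the Appendix.

\section{Double covering method}

Let $D\subset\mathbb C$ be the closed region bounded by the outer triangle. For $p$ in its interior, set
\[
D_p=\{(q,\zeta):q\in D,\ \zeta^2=q-p\},\qquad \iota(q,\zeta)=(q,-\zeta).
\]
This is a closed disc. Its boundary is a hexagon, whose vertices we name in cyclic order, and continuously in $p$, as
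\[
z_1^+,\ z_2^-,\ z_3^+,\ z_1^-,\ z_2^+,\ z_3^-.
\]
When $p$ moves along a path avoiding a vertex, we identify the lifts of that vertex by continuity. The lifted graph does not change while $p$ stays in a face. When $p$ crosses an edge, the two lifts of that edge exchange an endpoint and nothing else changes.

A \emph{site} is an unlabeled vertex or a bounded face. A \emph{corner} is a pair $(v,f)$, where $f$ is a bounded face and $v$ is any vertex on it. For a site $x$, let $p_x$ be the vertex itself or a point inside the face. Let $\cX_x$ be the preimage of $\cX$ in $D_{p_x}$, with the lifted weights. For $t\in\bR^3$, let $\vp_x^t$ be the function on $\cX_x$ with
\[
\vp^t_x(z_i^\pm)=\pm t_i,\qquad \cL\vp^t_x=0\ \text{ off the hexagon},
\]
and put $Q_x(t)=\frac12\|\nabla\vp_x^t\|^2$. The function $\vp^t_x$ is linear in $t$ and odd under $\iota$. In particular it vanishes at $x$ if $x$ is a vertex.

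To a site $x$ of degree $d$ we attach linear forms $\lambda_j(t)$, $j\in\mathbb Z/2d\mathbb Z$.
\begin{itemize}
\item If $x$ is a face, its boundary lifts to a cycle $y_1,\dots,y_{2d}$. We put $\lambda_j=\vp_x^t(y_j)$. This form belongs to the corner under $y_j$.
\item If $x$ is a vertex, let $y_1,\dots,y_{2d}$ be its neighbors in $\cX_x$ in cyclic order. We put $\lambda_j=\sum_{l=j+1}^{j+d}w_{xy_l}\vp_x^t(y_l)$. This form belongs to the corner between $y_j$ and $y_{j+1}$, and
\begin{equation}\label{difference}
\lambda_{j-1}-\lambda_j=2w_{xy_j}\vp_x^t(y_j).
\end{equation}
\end{itemize}
In both cases $\lambda_{j+d}=-\lambda_j$, and the pairs $(\lambda_{j-1},\lambda_j)$, $1\le j\le d$, correspond to the edges incident to $x$. Where no $\lambda_j$ vanishes, let $s_x(t)$ be the number of these pairs whose entries have opposite signs. This number is odd.

By Proposition \ref{prop:nondeg}, the zero sets of $\lambda_1,\dots,\lambda_d$ in $\Pi$ are pairwise nonparallel lines, which we call the \emph{lines of $x$}. By the same proposition, the form $t\mapsto\vp_x^t(\tilde y)$ is nonzero whenever $\tilde y$ is a lift of a vertex $y\ne x$. We call $t\in\Pi$ \emph{generic} if none of these forms and no $\lambda_j$ vanishes at $t$, for any site. This excludes finitely many lines.

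\begin{lemma}\label{lem:corner}
Let $(v,f)$ be a corner with $v$ unlabeled, and let $\lambda$ be a form of $v$ belonging to it. Identify lifts by moving $p$ from $p_f$ to $v$ inside $f$. There are a lift $\tilde v$ of $v$ and a function $g$ on $\cX_f$, independent of $t$, such that $g(\tilde v)>0$ and
\begin{equation}\label{corner}
\vp_f^t-\vp_v^t=\lambda(t)\,g,\qquad Q_v(t)-Q_f(t)=g(\tilde v)\lambda(t)^2 .
\end{equation}
In particular, $v$ and $f$ assign the same line to this corner.
\end{lemma}

\begin{proof}
The graph $\cX_v$ arises from $\cX_f$ by merging the two lifts of $v$. One of them, $\tilde v$, has as neighbors exactly the $d$ vertices in the sum defining $\lambda$. Regarded on $\cX_f$, the function $\vp_v^t$ therefore satisfies $\cL\vp_v^t=-\lambda(\delta_{\tilde v}-\delta_{\iota\tilde v})$ off the hexagon. Let $g$ vanish on the hexagon and solve $\cL g=\delta_{\tilde v}-\delta_{\iota\tilde v}$ elsewhere. This gives the first identity. Moreover $\frac12\|\nabla g\|^2=g(\tilde v)>0$ and $(\cL\vp_f^t,g)=0$, which gives the second. Finally, $\vp_f^t(\tilde v)=g(\tilde v)\lambda(t)$.
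\end{proof}

\begin{lemma}\label{lem:index}
Let $t\in\Pi$ be generic. If $t\notin T$, then $s_x(t)=1$ for every site. If $t\in T$, then $s_x(t)=3$ for exactly one site and $s_x(t)=1$ for all others.
\end{lemma}

\begin{proof}
An edge $e$ corresponds to one pair of consecutive forms at each incident site. We claim that exactly one of these pairs changes sign, unless $e$ is an outer edge. Let $f_+,f_-$ be the faces at $e=vv'$ and write $w=w_e$. Choose lifts $\tilde v,\tilde v'$ which are adjacent in $\cX_{f_+}$, and carry them to $\cX_{f_-}$ by moving $p$ across $e$.

Suppose first that $v$ and $v'$ are unlabeled. Minimize $\frac12\|\nabla\vp\|^2$ over the odd functions on $\cX_{f_\pm}$ with the given boundary values and with $\vp(\tilde v)=\xi$, $\vp(\tilde v')=\eta$. The edge $e$ contributes $w(\xi\mp\eta)^2$, and the other edges contribute equally in the two cases. So the minimum is
\[
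q_\pm=a\xi^2-2(b\pm w)\xi\eta+c\eta^2-2\alpha\xi-2\beta\eta+\gamma,
\]
where $a,b,c$ are constants, $\alpha,\beta$ are linear in $t$, and $\gamma$ is quadratic in $t$. By strict convexity, $a,c>0$ and $\Delta_\pm=ac-(b\pm w)^2>0$. Put
\[
A_\pm=c\alpha+(b\pm w)\beta,\qquad B_\pm=(b\pm w)\alpha+a\beta .
\]
The function $\vp_{f_\pm}^t$ has $(\xi,\eta)=(A_\pm,B_\pm)/\Delta_\pm$. The function $\vp_v^t$ has $(\xi,\eta)=(0,\beta/c)$, and the two consecutive forms of $v$ at $e$ are $-\frac12\partial_\xi q_\pm=A_\pm/c$. Likewise, those of $v'$ are $B_\pm/a$. In $\cX_{f_-}$ the vertex $\tilde v'$ is adjacent to $\iota\tilde v$. Thus, up to positive factors, the pairs at $v,f_+,v',f_-$ are the consecutive pairs in the sequence
\begin{equation}\label{sequence}
A_-,\ A_+,\ B_+,\ B_-,\ -A_- .
\end{equation}
The coefficient vectors of the first four terms are
\[
(c,b-w),\quad(c,b+w),\quad(b+w,a),\quad(b-w,a).
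\]
The determinant of any two of them, taken in this order, is one of $2cw$, $2aw$, $\Delta_+$, $\Delta_-$, $ac-b^2+w^2$. All of these are positive. Hence the coefficient vectors in \eqref{sequence} turn monotonically through half a circle, and the sequence has exactly one sign change.

If $v'=z_i$, then $\eta$ is prescribed and equals $t_i$ or $-t_i$. Up to terms free of $\xi$, we have $q_\pm=a\xi^2-2A_\pm\xi$ with $A_\pm=\alpha\pm w\eta$. The pairs at $v,f_+,f_-$ are now the consecutive pairs in $A_-,A_+,\eta,-A_-$. The number of sign changes is odd, and it is not three because $A_+=A_-+2w\eta$. This proves the claim.

An outer edge $z_iz_j$ gives the single pair $(t_i,-t_j)$. By Euler's formula there are $|\cE|-2$ sites. Therefore
\[
\sum_x(s_x(t)-1)=\#\{i<j:t_it_j>0\}-1 .
\]
The right side is $2$ in $T$ and $0$ outside. The summands are even and nonnegative, so the lemma follows.
\end{proof}

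We define the \emph{cell} $C_x$ of a site as the closure of $\{t\in\Pi:s_x(t)=3\}$. It is a finite union of convex polygons, possibly empty.

\begin{theorem}\label{thm:cells}
The cells have disjoint interiors and their union is $T$. If $t\in C_x$, then
\[
|\uu^t(y)|=|\vp_x^t(\tilde y)|\quad\text{for every vertex $y$ and lift $\tilde y$},\qquad E(t)=Q_x(t).
\]
For generic $t\in C_x$, no vertex is undecided if $x$ is a face, and $x$ is the only undecided vertex otherwise. In particular, $\cU$ is the union of the cells of the unlabeled vertices.
\end{theorem}

\begin{proof}
The first assertion is Lemma \ref{lem:index}. By continuity, it remains to prove the two identities for generic $t\in T$ with $s_x(t)=3$. Write $\vp=\vp_x^t$.

\medskip
{\bf Step 1:} The nodal domains of $\vp$.

Among $y_1,\dots,y_{2d}$ we mark six vertices, forming an $\iota$-invariant set, at which the signs of $\vp$ alternate. For a face this is possible because $s_x=3$. For a vertex we mark the $y_j$ with $\lambda_{j-1}\lambda_j<0$; by \eqref{difference}, $\vp(y_j)$ then has the sign of $-\lambda_j$. Join the marked vertices to the branch point by six spokes, which are edges or arcs inside the face.

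By the maximum principle, every component of the subgraph $\{\vp>0\}$ contains some $z_i^+$, and every component of $\{\vp<0\}$ contains some $z_i^-$. Suppose that two positive marked vertices lie in one component. A positive path between them and their two spokes would enclose a negative marked vertex and cut it off from the hexagon, which is impossible. So $\{\vp>0\}$ has exactly three components $P_i\ni z_i^+$, each with one marked vertex. The negative components are $N_i=\iota P_i$.

Take a path from $z_j^+$ through $P_j$ and along its spoke to the branch point. Together with its image under $\iota$, it forms an arc $\gamma_j$ which cuts the disc into two halves. For $i\neq j$, the sets $P_i$ and $N_i$ lie in different halves. Hence no edge joins $P_i$ to $N_i$, and no zero of $\vp$ other than the branch vertex is adjacent to both.

\medskip
{\bf Step 2:} Construction of the solution.

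Put $\uu(y)=\vp(\tilde y)\ee_i$ if $y$ has a lift $\tilde y\in P_i$, and $\uu(y)=0$ if $\vp$ vanishes over $y$. Then $\uu(z_i)=t_i\ee_i$, and
\begin{equation}\label{compare}
\hat u_i(y)\le\vp(\tilde y)\quad\text{if }\tilde y\notin N_i,
\end{equation}
with equality unless $\tilde y\in P_j$ for some $j\ne i$.

If $\tilde y\in P_i$, then equality holds in \eqref{compare} at $\tilde y$ and at all its neighbors. For unlabeled $y$ we get $\cL\hat u_i(y)=0$, and \eqref{system} holds at $y$.

If $\uu(y)=0$ and $y\ne x$, then for each $i$ Step 1 gives a lift $\tilde y$ with no neighbor in $N_i$. Summing \eqref{compare} over its neighbors yields $\cL\hat u_i(y)\ge0$.

Finally, let $x$ be a vertex and fix $i$. Let $y_m\in P_j$ be the positive marked vertex preceding that of $P_i$ in the cyclic order. Then $\lambda_m<0$. The edges from $x$ to $y_{m+1},\dots,y_{m+d-1}$ enter the half bounded by $\gamma_j$ which contains $P_i$, and $y_{m+d}\in N_j$. So none of these $d$ vertices is in $N_i$, and \eqref{compare} gives $\cL\hat u_i(x)\ge-\lambda_m>0$.

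Thus $\uu=\uu^t$. Since no edge joins $P_i$ to $N_i$, we have $|\uu(y)-\uu(y')|=|\vp(\tilde y)-\vp(\tilde y')|$ on every lifted edge. Hence $E(t)=Q_x(t)$.
\end{proof}

\section{The shape of the undecided set}

The proof of Lemma \ref{lem:index} shows that the forms belonging to the corners at an edge $e$ lie in a space of dimension two. Their lines therefore pass through one point $t_e\in\Pi$, which we call the \emph{node} of $e$. The nodes of the outer edges are the vertices of $T$. If the corner $(v,f)$ lies between the edges $e$ and $e'$, its \emph{side} is the segment $\sigma_{vf}=[t_e,t_{e'}]$. The side is \emph{collapsed} if $t_e=t_{e'}$. Let $W$ be the union of the sides which are not collapsed.

\begin{lemma}\label{lem:sides}
The following hold for every network.
\begin{enumerate}[(i)]
\item Crossing a line of $x$, away from the other lines of $x$, changes $s_x$ if and only if the crossing point lies in the corresponding side. Hence $\partial C_x$ is the union of the noncollapsed sides of the corners at $x$.
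\item A noncollapsed side $\sigma_{vf}$ separates $C_f$ from $C_v$ if $v\notin\Gamma$, and from the exterior of $T$ if $v\in\Gamma$. The sides of two different corners have at most one common point.
\item The sets $W$ and $\cU$ determine each other, and $E$ determines both.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ A change in the sign of $\lambda_j$ changes $s_x$ exactly when $\lambda_{j-1}\lambda_{j+1}>0$. On the line $\lambda_j=0$ this product is a quadratic polynomial whose roots are the ends of the side. It is negative far away, since $s_x=1$ outside $T$. So it is positive exactly between the roots.

$(ii)$ If $v\notin\Gamma$, both $s_v$ and $s_f$ change across the side, and they cannot equal $3$ together. If $v=z_i$, the side lies on the line $t_i=0$. So a corner can be read off from any subsegment of its side.

$(iii)$ By $(i)$, $(ii)$ and Theorem \ref{thm:cells}, we have $W=\partial T\cup\partial\,\cU$. Conversely, a path in general position enters $T$ outside $\cU$, and passes into or out of $\cU$ at each further crossing of $W$ inside $T$. By \eqref{corner}, $W$ is also the union of $\partial T$ and the closure of the set of interior points near which $E$ is not a polynomial.
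\end{proof}

We call a network \emph{regular} if no site has three concurrent lines. Equivalently, any three of the forms $\lambda_1,\dots,\lambda_d$ of a site are linearly independent. By Proposition \ref{prop:generic}, on every underlying graph this holds for all weights outside a proper algebraic set.

Let $M$ be the medial graph drawn in $D$. It has a node at the midpoint of each edge of $\cX$ and an arc across each corner. The nodes of the outer edges have degree $2$, and all others have degree $4$. Each site $x$ corresponds to one closed bounded face $R_x$ of $M$, and we take $p_x$ in its interior. A \emph{pseudo-triangle} is a simple polygon with exactly three angles smaller than $\pi$.

\begin{theorem}\label{thm:drawing}
Let the network be regular. Then:
\begin{enumerate}[(i)]
\item The cell of a site of degree $d$ is a pseudo-triangle with $d$ sides and $d-3$ reflex angles.
\item The nodes and sides form a straight-line embedding of $M$. There is a homeomorphism $\Psi:T\to\bigcup_xR_x$ which maps $C_x$ onto $R_x$ and each side onto the corresponding arc.
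\item If both ends of $e$ are unlabeled, then $t_e$ is interior to $T$, and exactly one of the four cells at $t_e$ has a reflex angle there. All other nodes lie on $\partial T$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ By regularity, no side is collapsed. Consecutive sides of $x$ lie on different lines. Two other sides of $x$ could meet only at a point interior to both and on no third line of $x$. Near such a point the two signs would change $s_x$ independently, so $s_x$ would take three values. This contradicts Lemma \ref{lem:index}. Hence $\partial C_x$ is a simple closed polygon with $d$ sides, and $C_x$ is the region it bounds.

A large circle in $\Pi$ runs through $2d$ different sign patterns of $(\lambda_j)$, all with $s_x=1$. There are only $2d$ such patterns. Two of them differ in one sign exactly when their sign changes are in neighboring positions. So the circle meets the lines of $x$ in their cyclic order. For a suitable orientation of $\Pi$, the direction of each line is therefore turned into that of the next by an angle $\theta_j\in(0,\pi)$, with $\sum_{j=1}^d\theta_j=\pi$. The exterior angles of the polygon are $\theta_j$ or $\theta_j-\pi$, and their sum is $\pm2\pi$. Hence the sum is $-2\pi$ and exactly three of them are negative. These give the convex angles, and the others give reflex angles.

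$(ii)$ The cells of the sites incident to $e$ follow one another around $t_e$. Consecutive ones share a side, and their interiors are disjoint. They form a closed cycle, or a chain which begins and ends with a side in $\partial T$. So they fill a neighborhood of $t_e$ in $T$, and no other cell contains $t_e$. The same is true of the one or two cells along an open side. Since the cells are simple polygons, sides meet only as the arcs of $M$ do. The resulting homeomorphism $W\to M$ extends over each cell.

$(iii)$ Let $n_k$ be the number of edges with $k$ unlabeled ends. There are $n_2+n_1+1$ sites, and their degrees add up to $4n_2+3n_1+3$. By $(i)$ there are $n_2$ reflex angles in total. The node of an edge at $z_i$ lies on $t_i=0$ and carries no reflex angle. No node carries two. So each of the other $n_2$ nodes carries exactly one, and is interior to $T$.
\end{proof}

\section{The main theorem on recovery of the network}

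In this section $\cX$ is a regular network. We compare it with a network $\cX'$ of arbitrary size and with arbitrary positive weights, whose data are marked by primes.

\subsection{Recovery of the graph}

\begin{lemma}\label{lem:graph}
If $\cU'=\cU$, then $\cX'$ is regular. There is an isomorphism of the two graphs which fixes each $z_i$ and maps faces to faces, such that corresponding sites have the same cell and corresponding corners have the same side.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:sides}, $W'=W$. By Theorem \ref{thm:drawing}, at most four rays of $W$ issue from any point, and only two from a vertex of $T$.

Suppose that $\cX'$ has a collapsed side. Let $K$ be a maximal set of nodes of $M'$ connected by collapsed arcs, with $m\ge2$ elements. Let $r$ be the number of arcs of $M'$ with both ends in $K$. To bound $r$, give the graph $\cX'$ some regular weights. Theorem \ref{thm:drawing} then provides a straight-line embedding of $M'$ in which every node has an angle of at least $\pi$; for nodes on $\partial T$ we use the angle outside $T$. The subgraph on $K$ has $2r$ angles, of which at most $2r-m$ are smaller than $\pi$. Each of its $r-m+1$ bounded faces has at least three such angles. This gives the familiar bound $r\le 2m-3$ for pointed drawings \cite{Streinu}.

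Return to the given weights, for which all nodes of $K$ are at one point. If $K$ contains no node of an outer edge, at least $4m-2r\ge6$ arcs leave $K$. Otherwise $K$ contains exactly one such node, the point is a vertex of $T$, and at least four arcs leave $K$. These arcs are not collapsed, and by Lemma \ref{lem:sides}$(ii)$ they give different rays of $W$. In both cases we have a contradiction.

Hence no side of $\cX'$ is collapsed. Each node of $M'$ then lies at a node of $M$ and uses all the rays there. Conversely, suppose that a node of $M$ is not a node of $M'$. It would be a crossing of two sides of $\cX'$, which is impossible because it has an angle of at least $\pi$. So $M$ and $M'$ have the same drawing. By Lemma \ref{lem:sides}$(i)$, each cell of $\cX'$ is bounded by a cycle of $W$, and it has no side in its interior. Thus the two networks have the same cells. The lines of a site are the lines of the sides of its cell, so $\cX'$ is regular.

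A cell with a side in $\partial T$ belongs to a face, and vertices and faces alternate across the other sides. An interior node represents the edge between the two vertices whose cells meet there. A node in the open side $t_i=0$ of $T$ represents the edge from $z_i$ to the one vertex whose cell touches that node. This description is the same for both networks.
\end{proof}

\subsection{Uniqueness of the weights}

Fix an unlabeled vertex $y$ and a point $t_*$ in the interior of $C_y$. Let $\widetilde T$ be the double cover of $T$ branched at $t_*$. It is a disc bounded by a hexagon. We call a function on $\widetilde T$ \emph{admissible} if
\begin{itemize}
\item it is continuous and odd, and vanishes over $C_y$;
\item it is affine on each lift of every other cell;
\item it is affine on each of the six sides of $\partial\widetilde T$.
\end{itemize}
This notion depends only on the cells. Starting at a fixed lift of $\ee_1$, we write the values of an admissible function at the consecutive vertices over $\ee_1,\ee_2,\ee_3,\ee_1,\ee_2,\ee_3$ as
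\begin{equation}\label{hexagon}
a_1,\ -a_2,\ a_3,\ -a_1,\ a_2,\ -a_3 .
\end{equation}
Let $h_i$ be the harmonic function on $\cX$ with $h_i(z_j)=\delta_{ij}$. Note that $h_1+h_2+h_3=1$.

\begin{lemma}\label{lem:F}
There is an admissible function $F$ with $a_i=h_i(y)$ for all $i$, whose absolute value over $t$ is $|\uu^t(y)|$.
\end{lemma}

\begin{proof}
Choose $\Psi$ with $\Psi(t_*)=y$. Then we may take $\widetilde T=\{(t,\zeta):\zeta^2=y-\Psi(t)\}$. Over $C_y$ put $F=0$. If $t\in C_x$ with $x\ne y$, move $p$ from $\Psi(t)$ to $p_x$ inside $R_x$. The root $\zeta$ is carried to a lift $\tilde y$ of $y$ in $\cX_x$, and we put $F(t,\zeta)=\vp_x^t(\tilde y)$.

The function $F$ is odd and is affine on each lifted cell. On a side $\sigma_{vf}$ the form $\lambda$ in \eqref{corner} vanishes, so the two definitions agree there. Hence $F$ is well defined and continuous. Its absolute value is given by Theorem \ref{thm:cells}.

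Let $t$ run along the side $t_3=0$ of $T$. Then $\Psi(t)$ runs through the faces and edges at $z_3$, so it stays in the unbounded face of $\cX-z_3$. The preimage of $\cX-z_3$ therefore consists of two copies of this graph, and a lift of $y$ chosen continuously stays in one copy. Since $\vp_f^t(z_3^\pm)=0$, we have $\vp_f^t=t_1h_1-t_2h_2$ on the copy containing $z_1^+$ and $z_2^-$. Thus $F=\pm(t_1h_1(y)-t_2h_2(y))$ on the two lifts of this side. The other sides are treated alike. Replacing $F$ by $-F$ if necessary, we obtain $a_i=h_i(y)$.
\end{proof}

\begin{lemma}\label{lem:rigid}
An admissible function $H$ with $a_1+a_2+a_3=0$ vanishes identically.
\end{lemma}

\begin{proof}
{\bf Step 1:} Every component of $P=\{H>0\}$ or $N=\{H<0\}$ contains a vertex of the hexagon.

By Theorem \ref{thm:drawing}$(iii)$, each point of $T$ other than its three vertices is the midpoint of a segment lying in one cell or in one side of $T$. Take a component, and consider the compact set on which $|H|$ attains its maximum over that component. Choose a point of this set whose projection is extreme in the convex hull of the projected set. If the point were not a vertex of the hexagon, $H$ would be affine on a short segment centered there, and hence constant on it. This contradicts extremality.

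So $H=0$ if $a=0$. Assume from now on that $a\ne0$. Then $a_i>0>a_j$ for some $i,j$, and the signs in \eqref{hexagon} are cyclically $+,+,*,-,-,*$. Hence $\partial\widetilde T$ consists of a positive arc, a negative arc, and two zeros which separate them. It follows that $P$ and $N$ are connected.

\medskip
{\bf Step 2:} The zero cells around $C_y$.

Let $Z$ be the union of the cells which can be reached from $C_y$ by a chain of cells over which $H=0$, consecutive ones sharing a side. The interior of $Z$ is connected and contains $t_*$. So its preimage $O\subset\widetilde T$ is connected.

Let $q$ be a vertex of the convex hull of $Z$. We claim that $H$ takes both signs near each lift of $q$. For $q\in\partial T$ this follows from Step 1. Otherwise $q$ is an interior node. The cell $C$ with a reflex angle at $q$ is not contained in $Z$, because $q$ is extreme.

Suppose that $H=0$ over $C$. Then $C$ shares no side with a cell of $Z$, so at $q$ it is opposite to such a cell. Over each of the two remaining cells at $q$, the function $H$ vanishes on two nonparallel sides and hence identically. This gives $C\subset Z$, a contradiction. So on each lift of $C$ the function $H$ is affine, nonzero, and zero at the tip of a reflex angle. The claim follows.

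\medskip
{\bf Step 3:} The contradiction.

Lift three different vertices of the convex hull of $Z$. The three points lie outside the disjoint connected open sets $O,P,N$, and each point is joined to each set by a short segment. This gives a $K_{3,3}$ minor in the disc $\widetilde T$, which is impossible.
\end{proof}

\begin{theorem}[Uniqueness]\label{thm:main}
Let $\cX$ be a regular network and let $\cX'$ be any network.
\begin{enumerate}[(i)]
\item If $\cU'=\cU$, there are an isomorphism of the graphs fixing each $z_i$ and a number $\kappa>0$ such that $w'=\kappa w$ on all edges except the three outer ones.
\item If $E'=E$, the same holds with $w'=w$ on all edges.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Identify the graphs by Lemma \ref{lem:graph}. For an unlabeled vertex $y$, Lemma \ref{lem:F} gives admissible functions $F$ and $F'$ for the two networks, both with $a_1+a_2+a_3=1$. Lemma \ref{lem:rigid} shows that $F=F'$. Therefore $|\uu^t(y)|$ is the same in both networks, for all $y$ and $t$.

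Now fix an unlabeled vertex $v$, with neighbors $y_j$ in $\cX_v$. The cell $C_v$ has nonempty interior. By Theorem \ref{thm:cells}, the linear forms $\vp_v^t(y_j)$ of the two networks therefore agree up to sign. The lines of $v$ also agree, so $\lambda_j'=\rho_j\lambda_j$ for some numbers $\rho_j$. By \eqref{difference},
\[
\rho_{j-1}\lambda_{j-1}-\rho_j\lambda_j=\pm\frac{w'_{vy_j}}{w_{vy_j}}\,(\lambda_{j-1}-\lambda_j).
\]
Since $\lambda_{j-1}$ and $\lambda_j$ are independent, we get $\rho_{j-1}=\rho_j=\pm w'_{vy_j}/w_{vy_j}$. So $w'/w$ is constant on the edges at $v$.

It remains to see that $\cX-\Gamma$ is connected. By $3$-connectivity, each of its components is adjacent to all three $z_i$. Two components, together with a new vertex in the outer face, would give a planar $K_{3,3}$ minor.

$(ii)$ By Lemma \ref{lem:sides}$(iii)$ we have $\cU'=\cU$, so $(i)$ applies. The two networks have the same solutions $\uu^t$, and
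\[
E'(t)=\kappa E(t)+\sum_{i<j}\big(w'_{z_iz_j}-\kappa w_{z_iz_j}\big)(t_i+t_j)^2 .
\]
By \eqref{corner}, $E$ is not a polynomial, so $\kappa=1$. The three squares are linearly independent on $T$, so the outer weights agree as well.
\end{proof}

\begin{remark}
The proof is constructive. The function $F$ is the only admissible function with $a_1+a_2+a_3=1$. It is therefore found from a finite linear system whose coefficients are read off from $\cU$. The ratios of the weights then follow from \eqref{difference}.
\end{remark}

\section{Examples}

\subsection{Two unlabeled vertices}
Let $v$ be adjacent to $z_1,z_2,z_3$, and let $v'$ be adjacent to $z_1,z_2,v$, with unit weights. Solving \eqref{system} by hand gives
\begin{align*}
C_v&=\{t\in T:\ \tfrac43|t_1-t_2|\le t_3\le t_1+t_2+\tfrac13|t_1-t_2|\},\\
C_{v'}&=\{t\in T:\ 4|t_1-t_2|\le t_3-t_1-t_2\le4(t_1+t_2)\}.
\end{align*}
In homogeneous coordinates, $C_v$ is the quadrilateral with vertices $(1:1:0)$, $(3:0:4)$, $(1:1:2)$, $(0:3:4)$. The cell $C_{v'}$ is the triangle with vertices $(1:1:2)$, $(1:0:5)$, $(0:1:5)$. The two cells touch at the reflex angle of $C_v$, which represents the edge $vv'$. Their five contacts with $\partial T$ represent the five edges to $\Gamma$.

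\subsection{An invisible vertex}
Consider the octahedron with inner vertices $y_1,y_2,y_3$, where $y_i$ is adjacent to $z_j$ for $j\ne i$. Give weight $1-r$ to the edges $y_iy_j$ and weight $1$ to the others. For $0<r<1$, add a vertex $o$ inside the inner triangle and join it to each $y_i$ with weight $3r$. For $r=0$ add nothing. We call this network $\cX^r$.

\begin{proposition}
The networks $\cX^r$, $0\le r<1$, have the same response and the same undecided set. So without regularity neither the graph nor the weights need be determined.
\end{proposition}

\begin{proof}
Let $\uu=\uu^t$ be the solution on $\cX^r$ with $r>0$. Suppose that $y_1,y_2,y_3$ receive three different labels $\pi(1),\pi(2),\pi(3)$, and put $\xi_i=|\uu(y_i)|>0$. Each $u_j$ is subharmonic off $\Gamma$, so every component of $\{u_j>0\}$ contains $z_j$. Hence $y_i$ is adjacent to $z_{\pi(i)}$, and $\pi$ is a $3$-cycle. The equation $\cL\hat u_{\pi(i)}(y_i)=0$ reads
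\[
2\xi_i+(1-r)\sum_{j\ne i}(\xi_i+\xi_j)+3r\big(\xi_i-\hat u_{\pi(i)}(o)\big)=t_{\pi(i)}-t_{\pi^2(i)} .
\]
Sum over $i$. The right sides cancel, while the sum of the left sides is positive because $\sum_j\hat u_j(o)\le0$. This is a contradiction.

So some class, say the third, is absent from the $y_i$, and hence from $o$. With $\psi=u_1-u_2$, the value $\psi(o)$ is the mean of the $\psi(y_i)$. On these four vertices we have $\hat u_1=-\hat u_2=\psi$ and $\hat u_3=-|\psi|$. Now replace the star at $o$ by a triangle with weights $r$. This changes neither the energy nor $\cL\hat u_1(y_i)$ and $\cL\hat u_2(y_i)$. It does not decrease $\cL\hat u_3(y_i)$, since $3|\psi(o)|\le\sum_i|\psi(y_i)|$. By \eqref{ineq}, the restriction of $\uu$ is the solution on $\cX^0$. Hence the responses agree, and by Lemma \ref{lem:sides}$(iii)$ so do the undecided sets.
\end{proof}

\begin{remark}
Some restriction on the competing graphs is also needed. The response does not change if an edge of weight $w$ is replaced by two edges of weight $2w$ in series. Nor does it change if two copies of the network, with halved weights, are glued along $\Gamma$.
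\end{remark}

\section{Conclusion}

On a planar network with three labels, segregation learning leaves at most one vertex undecided for almost all strengths. For generic weights, every unlabeled vertex is undecided on its own open set of strengths. These sets draw the graph and determine its weights. In contrast with Laplace learning, the unlabeled vertices therefore cannot be eliminated within this class without changing the boundary response. Our proofs use planarity throughout and assume exact data. We have not treated the stability of the recovery, or generic weights on nonplanar graphs.

\section{Appendix}

Here we prove the two nondegeneracy statements used above. The proofs rely only on the definitions of $\vp^t_x$ and $\lambda_j$. By Menger's theorem, every unlabeled vertex is joined to $z_1,z_2,z_3$ by three paths which meet only at their start. Lifting them, we see that every vertex of $\cX_x$ off the hexagon is joined to the hexagon by three such paths.

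\begin{proposition}\label{prop:nondeg}
Let $x$ be a site of degree $d$ in any network.
\begin{enumerate}[(i)]
\item If $t\ne0$ and $t_1+t_2+t_3=0$, then at most one of $\lambda_1,\dots,\lambda_d$ vanishes at $t$. Thus the restrictions of these forms to the plane $t_1+t_2+t_3=0$ are pairwise independent.
\item If $\tilde y$ is a lift of a vertex $y\ne x$, the form $t\mapsto\vp_x^t(\tilde y)$ is not zero.
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ The signs of $\vp=\vp_x^t$ on the hexagon are cyclically $+,+,*,-,-,*$. By the maximum principle, the subgraphs $P=\{\vp>0\}$ and $N=\{\vp<0\}$ are connected. A zero of $\vp$ on the hexagon is adjacent to both. Any other zero is adjacent to both or to neither.

Suppose that some zero is adjacent to neither. Follow three paths from it to the hexagon, and stop each at its first vertex with a nonzero neighbor. These three vertices are zeros adjacent to $P$ and $N$. We obtain a $K_{3,3}$ minor in the plane graph $\cX_x$, which is impossible. So every zero is adjacent to $P$ and $N$.

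Now suppose that $\lambda_i(t)=\lambda_j(t)=0$ with $i<j<i+d$. If $x$ is a face, its lifted boundary contains four zeros. Joining them to a new vertex inside the face gives a planar $K_{3,3}$ minor.

If $x$ is a vertex, the indices $i,j,i+d,j+d$ divide its neighbors into four blocks. By \eqref{difference}, the sum of $w_{xy_l}\vp(y_l)$ over each block is zero. So each block contains a zero, or two consecutive vertices of opposite signs. In the second case we put a new vertex in the face between them, and join it to both and to $x$. Each block now provides a vertex adjacent to $x$, $P$ and $N$. This again gives a planar $K_{3,3}$ minor.

$(ii)$ We may assume $y\notin\Gamma$. Let $g$ vanish on the hexagon and solve $\cL g=\delta_{\tilde y}-\delta_{\iota\tilde y}$ elsewhere. It is odd, and $g(\tilde y)>0$. By the maximum principle, $\{g>0\}$ and $\{g<0\}$ are connected. We have
\[
0=(\cL\vp_x^t,g)=2\vp_x^t(\tilde y)+2\sum_it_i\,\cL g(z_i^+).
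\]
If the form were zero, then $\cL g=0$ on the hexagon. Every zero of $g$ would then have neighbors of both signs or only zero neighbors. Take three paths from $\tilde y$ to the hexagon, and follow each backwards to its first vertex with a nonzero neighbor. This gives three zeros with neighbors of both signs, joined to the hexagon by disjoint paths of zeros. With a new vertex outside the disc we obtain a planar $K_{3,3}$ minor.
\end{proof}

\begin{proposition}\label{prop:generic}
For a fixed underlying graph, the weights for which the network is not regular lie in the zero set of a nonzero polynomial.
\end{proposition}

\begin{proof}
The determinant of three of the forms $\lambda_1,\dots,\lambda_d$ of a site is a rational function of the weights. It suffices to show that it is not identically zero. We shall choose three paths, give their edges weight $1$, and let all other weights tend to $0$. Since $|\vp_x^t|\le\max_i|t_i|$, the values of $\vp_x^t$ on the lifted paths converge to the harmonic function for these paths alone.

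If $x$ is a face, join the three given vertices to $\Gamma$ by disjoint paths. The three forms tend to $\pm t_1,\pm t_2,\pm t_3$ in some order, and these are independent.

If $x$ is a vertex, the three corners divide its edges into three blocks. The three forms span the same space as the sums of $w_{xy_l}\vp_x^t(y_l)$ over lifts of these blocks. Split $x$ into a set $A$ of three vertices, one for each block.

We claim that no set $S$ of at most two vertices separates $A$ from $\Gamma$. If $S\cap A=\emptyset$, this holds because $\cX-S$ is connected. Otherwise $S_0=S\setminus A$ has at most one element, so $\cX-x-S_0$ is connected. Since $|A\setminus S|>|S_0|$, some vertex of $A\setminus S$ has a neighbor in that graph. This proves the claim.

By Menger's theorem there are three paths from $x$ to $z_1,z_2,z_3$ which meet only at $x$ and start in different blocks. If their lengths are $n_1,n_2,n_3$, the three block sums tend to the forms $\pm t_i/n_i$. These are independent.
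\end{proof}

\end{document}
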